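\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{zproof}{\begin{proof}\begin{rm}}{\hfill$\Box$\end{rm}\end{proof}}
\newcommand{\infest}{\mathbin{|\kern -.47em\sim}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\minus}{\smallsetminus}

\begin{document}

\title{Forgetting One Atom in Answer Set Programming:
a Superpolynomial Lower Bound for Non-Nested Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Uniform interpolants for logic programs under the answer set semantics can be
obtained by forgetting atoms, using a construction that lists the answer sets
one by one. We show, without complexity-theoretic assumptions, that polynomial
size cannot be achieved if the interpolant is to be a program of non-nested
rules, without auxiliary atoms, having exactly the original sceptical
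consequences on the remaining atoms. This holds even if arbitrary disjunction
and negation are allowed in its rule heads, and even if a single atom is
forgotten from a normal program. For our examples, which have $n+1$ atoms and at
most $n^3$ rules, the least number of rules in such an interpolant is
$n^{\Theta(2^{\alpha(n)})}$, where $\alpha$ is the inverse Ackermann function.
The exponent comes from a normal form result: every theory on $m$ atoms has the
same answer sets as a program on those atoms in which each rule has
$O(2^{\alpha(m)})$ positive body atoms and negated head atoms, and this bound is
optimal.
\end{abstract}

\section{Introduction}

A uniform interpolant summarises what a theory says about part of its
vocabulary, so that queries about that part can be put to the summary instead.
How useful this is depends on the size of the summary. In this paper we study
the size of uniform interpolants in \emph{equilibrium logic} and Answer Set
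Programming (ASP).

We begin with the construction that we wish to assess. Write
$\Pi\infest\varphi$ if the formula $\varphi$ is true in all answer sets of the
program $\Pi$, and let $V$ be a set of atoms of $\Pi$. Gabbay, Pearce and
Valverde~\cite{GPV10} showed that if $\Pi$ is disjunctive and has an answer set,
then there is a program $\Pi'$ over $V$ such that
\begin{equation}\label{eq:gpv}
\Pi\infest\varphi \quad\text{implies}\quad
\Pi\infest\Pi' \;\;\&\;\; \Pi'\infest\varphi
\end{equation}
for every conjunction $\varphi$ of literals over $V$. Their $\Pi'$ is the result
of \emph{forgetting} the other atoms, in the sense of Eiter and
Wang~\cite{EW08}. It is built from a list of answer sets and may be
exponentially larger than $\Pi$. They asked what happens when negation is
admitted in rule heads, a natural step because such rules are a normal form for
equilibrium logic~\cite{CF07}. Wang, Wang and Zhang~\cite{WWZ13} later settled
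the question of existence. Their form of forgetting yields what we shall call an
\emph{exact} uniform interpolant, one for which
\begin{equation}\label{eq:exact}
\Pi\infest\varphi \quad\text{if and only if}\quad \Pi'\infest\varphi
\end{equation}
holds for all formulas $\varphi$ over $V$.

Can forgetting be done in polynomial size, given the full normal form? There is
a reason why this is hard to exclude. A program with disjunction and negation in
the head has two ways of rejecting a set $T$ of atoms. Either $T$ falsifies a
rule, or a proper subset $H$ of $T$ shows that $T$ is not minimal. The set $H$
acts as a certificate with one bit for each atom of $T$, and the rules can check
this certificate. So a program can make use of guesses even when it has no
auxiliary atoms.

Our method is to make these guesses useless. A random choice of atoms disposes
of the rules that require many atoms to be present. Ramsey's theorem then makes
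the certificates of all sets of a certain size look alike, so that they are
described by a single word. Finally we show that this word can be lengthened in
a way that none of the remaining rules detects. The longer word rejects a set
that ought to be an answer set.

\subsection{Scope of the paper}

All programs are finite and propositional. Their rules are non-nested, that is,
bodies are conjunctions of literals and heads are disjunctions of literals. We
prove the following.
\begin{enumerate}
\item Call the number of atoms that occur unnegated in the body of a rule, or
negated in its head, the \emph{width} of the rule. The width needed to represent
arbitrary collections of answer sets on $m$ atoms, without auxiliary atoms, is
$\Theta(2^{\alpha(m)})$ (Proposition~\ref{prop:width}).
\item There are normal programs with $n+1$ atoms and at most $n^3$ rules for
which the smallest program representing the result of forgetting one atom,
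without auxiliary atoms, has $n^{\Theta(2^{\alpha(n)})}$ rules
(Proposition~\ref{prop:main}). For these programs the two notions of forgetting
just mentioned give the same answer sets.
\item The lower bound persists for a single query of polynomial size, provided
that the interpolant is a program with an answer set and has no consequences
that the original program lacks (Corollary~\ref{cor:craig}).
\end{enumerate}
Some condition of this last kind is needed. As we explain in
Section~\ref{sec:weak}, the bound does not apply to (\ref{eq:gpv}) on its own,
nor to interpolants that are arbitrary formulas. The matching upper bound in the
second item concerns our examples only.

\section{Logical Preliminaries}

We write $[m]$ for $\{1,\ldots,m\}$, and $\neg[X]$ for the conjunction of all
$\neg x$ with $x\in X$. An empty conjunction is $\top$ and an empty disjunction
is $\bot$.

\subsection{Programs and answer sets}

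A \emph{rule} $r$ is a formula
\[
\bigwedge B^+\land\neg[B^-]\;\to\;\bigvee K^+\lor\bigvee_{x\in K^-}\neg x ,
\]
where $B^+,B^-,K^+,K^-$ are finite sets of atoms. A \emph{program} is a finite
set of rules. It is \emph{disjunctive} if $K^-$ is always empty, and
\emph{normal} if in addition $|K^+|\le 1$. Double negation in the body gives
nothing more, since $\neg\neg x$ in the body can be traded for $\neg x$ in the
head. We put $P(r)=B^+\cup K^-$ and call $|P(r)|$ the \emph{width} of $r$.

An interpretation of the logic of here-and-there is a pair $\pair HT$ of sets of
atoms with $H\subseteq T$. A set $T$ is an \emph{answer set} of a theory if
$\pair TT$ is a model of the theory and no $\pair HT$ with $H\subsetneq T$ is;
in other words, if $\pair TT$ is an equilibrium model~\cite{Pe97}. For programs
this can be spelled out as follows.

\begin{definition}
The pair $\pair HT$ \emph{breaks} the rule $r$ if
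\[
B^+\subseteq H,\qquad K^-\subseteq T,\qquad
K^+\cap H=\emptyset,\qquad B^-\cap T=\emptyset .
\]
\end{definition}
The pair $\pair HT$ is a model of $r$ just when neither it nor $\pair TT$ breaks
$r$. So $T$ is a classical model of a program $\Pi$ iff $\pair TT$ breaks no rule
of $\Pi$, and it is an answer set iff, in addition, every $\pair HT$ with
$H\subsetneq T$ breaks some rule. The next lemma is immediate from the
definition.

\begin{lemma}\label{lem:restrict}
If $\pair HT$ breaks $r$, then $P(r)\subseteq T$, and $\pair{H\cap X}{X}$ breaks
$r$ whenever $P(r)\subseteq X\subseteq T$.
\end{lemma}

\subsection{Interpolants and forgetting}

A program is \emph{coherent} if it has an answer set. We use $\infest$ only for
coherent programs, where it is the relation $\infest_{cw}$ of~\cite{GPV10}.

\begin{definition}
Let $\Pi$ be coherent and let $\Pi'$ be a coherent program whose atoms lie in
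$V$. We say that $\Pi'$ is \emph{sound} for $\Pi$ over $V$ if
$\Pi'\infest\varphi$ implies $\Pi\infest\varphi$ for all formulas $\varphi$ over
$V$. It is an \emph{exact uniform interpolant} of $\Pi$ over $V$ if the converse
holds too.
\end{definition}
Each subset of $V$ is the only one to falsify a suitable clause. Hence $\Pi'$ is
sound iff $T\cap V$ is an answer set of $\Pi'$ for each answer set $T$ of $\Pi$,
and it is exact iff these are all its answer sets. In either case
$\Pi\infest\Pi'$.

In the sense of~\cite{EW08}, a program represents ${\bf forget}(\Pi,a)$ if it
does not contain $a$ and its answer sets are the minimal sets of the form
$T\minus\{a\}$, with $T$ an answer set of $\Pi$. When these sets form an
antichain, this is the same as being an exact uniform interpolant over the
remaining atoms.

\subsection{The inverse Ackermann function}

For $x\ge1$ let $F_0(x)=2^x$ and $F_{d+1}(x)=F_d^{(x)}(x)$, where $f^{(x)}$ is
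the $x$-fold iterate of $f$. The value $F_d(x)$ is monotone in both $d$ and $x$.
Put
\[
\alpha(n)=\min\{d : F_d(2)\ge n\}.
\]
The other usual definitions differ from this one by at most an additive
constant. Since $F_{d+1}(2)=F_d(F_d(2))$, we have
\begin{equation}\label{eq:alpha}
\alpha(F_e(x))\le\max\{\alpha(x),e\}+1 .
\end{equation}
Every primitive recursive function $f$ is eventually dominated by some $F_e$, so
for each such $f$ we have $\alpha(f(x))\le\alpha(x)+O(1)$.

\section{Two Properties of Words}

This section contains the combinatorics on which both bounds rest. The positions
of a word $v$ are $1,\ldots,|v|$, its letter at $x$ is $v(x)$, and $v[x,y]$ is
the \emph{factor} from position $x$ to position $y$. An \emph{embedding} of $u$
in $v$ is a strictly increasing map of positions that preserves letters. It
\emph{covers} a set of positions of $v$ if its range includes that set.

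\subsection{Extending a word}

In this subsection the alphabet has at most four letters, and $t\ge 1$.

\begin{definition}
A word $v$ is a \emph{$t$-extension} of $u$ if $|v|>|u|$ and every set of fewer
than $2^t$ positions of $v$ is covered by some embedding of $u$ in $v$.
\end{definition}

We shall find extensions inside words whose factors recur at several scales. For
$\ell\le R$, call $w$ \emph{$(\ell,R)$-recurrent} if every factor of $w$ of
length at most $\ell$ occurs in every factor of $w$ of length $R$. This property
passes from $w$ to its factors. Let $E(x)=3x^3$. Call $w$
\emph{$(i,x)$-regular} if there are numbers $R_0=x,R_1,\ldots,R_i$ such that $w$
is $(E(R_s),R_{s+1})$-recurrent for all $s<i$, and $|w|\ge E(R_i)$.

\begin{lemma}\label{lem:regular}
Every word of length at least $F_i(256)$ has an $(i,1)$-regular factor.
\end{lemma}
\begin{zproof}
Let $G_0=E$ and $G_{i+1}(x)=G_i^{(4^{E(x)})}(E(x))$. We show by induction on $i$
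that every word of length at least $G_i(x)$ has an $(i,x)$-regular factor. The
case $i=0$ is trivial.

For the step put $\ell=E(x)$, $n_0=\ell$ and $n_{q+1}=G_i(n_q)$. We claim that a
word $w$ of length at least $n_q$, with at most $q$ distinct factors of length
$\ell$, has an $(i+1,x)$-regular factor. The case $q=4^\ell$ is what we need.
For $q=0$ there is no such word. Suppose that the claim holds for $q$, and let
$w$ be as described for $q+1$. If some factor of $w$ of length $n_q$ has at most
$q$ distinct factors of length $\ell$, we apply the claim to it. Otherwise every
factor of length $n_q$ contains all the factors of $w$ of length $\ell$, so $w$
is $(\ell,n_q)$-recurrent. As $|w|\ge G_i(n_q)$, it has an $(i,n_q)$-regular
factor, and this factor is $(i+1,x)$-regular.

It remains to bound $G_i$. With $\theta(x)=2^{8x^3}$ we claim that
$\theta(G_i(x))\le F_i(\theta(x))$ for all $x\ge1$. For $i=0$ this says that
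$216x^9\le 256^{x^3}$, which is true. Given the claim for $i$, and putting
$q=4^{E(x)}<\theta(x)$, we obtain
\[
\theta(G_{i+1}(x))\le F_i^{(q)}(\theta(E(x)))\le F_i^{(q+1)}(\theta(x))
\le F_{i+1}(\theta(x)).
\]
In particular $G_i(1)\le F_i(256)$.
\end{zproof}

The point of the next lemma is that each further scale doubles the number of
positions that can be covered.

\begin{lemma}\label{lem:extend}
If $w$ is $(t+1,1)$-regular, then some prefix of $w$ is a $t$-extension of
another prefix of $w$.
\end{lemma}
\begin{zproof}
Let $R_0=1,R_1,\ldots,R_{t+1}$ be as in the definition. Since
$R_{s+1}\ge E(R_s)$, these numbers increase and $R_s\ge2^s$. Put $\rho=R_1$.
Every letter of $w$ occurs in every factor of length $\rho$, so:
\begin{equation}\label{eq:greedy}
\text{a factor $y$ of $w$ embeds in every factor of length at least $\rho|y|$.}
\end{equation}
By induction on $s\le t$ we prove the following statement together with its
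mirror image, which has a symmetric proof.
\begin{quote}
$(*)_s$\; Let $p\ge0$ and let $A$ be a non-empty set of fewer than $2^s$
positions greater than $p$. Then for some $e\le R_s^3$ the factor $w[p+1,p+e]$
has an embedding in $w[p+1,\max A]$ that covers $A$.
\end{quote}
For $s=0$ there is nothing to prove. Assume both statements for some $s<t$. Let
$A'$ be any non-empty set of fewer than $2^{s+1}$ positions. A median of $A'$
has fewer than $2^s$ members of $A'$ on each side. Applying the hypothesis on
both sides of the median, we obtain a factor $z$ of $w$, of length at most
$2R_s^3+1\le E(R_s)$, with an embedding in $w[\min A',\max A']$ that covers
$A'$.

Now let $R=R_{s+1}$, $p_0=p$ and $A=\{p_1<\cdots<p_r\}$ with $r<2^{s+1}\le R$.
Let $q\ge0$ be greatest such that $p_i-p_{i-1}\le\rho R$ for $1\le i\le q$. If
$q=r$, take the identity on $w[p+1,p_r]$, whose length is at most $R^3$.
Otherwise at least $\rho R$ positions lie strictly between $p_q$ and $p_{q+1}$.
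Take $z$ as above for $A'=\{p_{q+1},\ldots,p_r\}$. By recurrence $z$ occurs in
$w[p_q+1,p_q+R]$, so that factor begins with $yz$ for some $y$. Consider
$w[p+1,p_q]\,yz$, which is a factor of $w$ starting at $p+1$, of length at most
$q\rho R+R\le R^3$. Map its first part identically, embed $y$ between $p_q$ and
$p_{q+1}$ by (\ref{eq:greedy}), and embed $z$ so as to cover $A'$. This proves
$(*)_{s+1}$.

Let $u$ be the prefix of $w$ of length $3R_t^3$, and let $L=2^t(\rho|u|+1)$. We
have $L+R_{t+1}\le3R_{t+1}^3\le|w|$, and $u$ occurs in $w[L+1,L+R_{t+1}]$. Hence
$w$ has a prefix $v$ with $|v|>L$ that both begins and ends with $u$. Let $A$ be
a set of fewer than $2^t$ positions of $v$. The other positions form at most
$2^t$ intervals, so one of these, say $J$, has length at least $\rho|u|$. By
$(*)_t$ with $p=0$, a prefix of $u$ of length at most $R_t^3$ embeds to the left
of $J$ and covers the members of $A$ that lie there. (If there are none, take
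the empty prefix.) By the mirror image, a suffix of $u$ of length at most
$R_t^3$ does the same to the right of $J$. The remaining middle part of $u$
embeds in $J$ by (\ref{eq:greedy}). So $v$ is a $t$-extension of $u$.
\end{zproof}

We now fix the parameters for the rest of the paper. With $D=F_{t+1}(256)$, let
\[
j_t=D^2\cdot D!\,,\qquad k_t=j_t+D!\,.
\]
Note that $j_t\ge2^{t+1}$. Let $m_t\ge k_t$ be least such that, for every
colouring of the $j_t$-element subsets of $[m_t]$ with $4^{j_t}$ colours, there
is a $k_t$-element set all of whose $j_t$-element subsets have the same colour.
It exists by Ramsey's theorem, and is bounded by a primitive recursive function
of $D$~\cite{ER52}. So by (\ref{eq:alpha}),
\begin{equation}\label{eq:mt}
\alpha(m_t)\le t+O(1).
\end{equation}

\begin{corollary}\label{cor:extend}
Every word of length $j_t$ over at most four letters has a $t$-extension of
length exactly $k_t$.
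\end{corollary}
\begin{zproof}
Cut the word into $D\cdot D!$ pieces of length $D$. By
Lemmas~\ref{lem:regular} and~\ref{lem:extend}, each piece has a factor with a
$t$-extension that is longer by some $d\in[D]$. One value of $d$ occurs for at
least $D!$ pieces. Replace the factor by its extension in $D!/d$ of them. The
result is a $t$-extension, since the embeddings can be chosen separately in each
piece.
\end{zproof}

\subsection{Anchoring a word}

We turn to the converse. For suitably designed words, a few positions are enough
to detect any lengthening.

\begin{definition}
Let $A$ be a set of positions of $v$. A \emph{contraction} from $(v,A)$ to $u$
is an integer-valued map $g$ on $A\cup\{0,|v|+1\}$ such that $g(0)=0$,
$g(|v|+1)=|u|+1$, $u(g(x))=v(x)$ for $x\in A$, and
\[
0<g(y)-g(x)\le y-x\qquad\text{whenever } x<y .
\]
\end{definition}
The difference $x-g(x)$ is non-decreasing. In particular, if $g(y)-g(x)=y-x$,
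then $g$ is a translation on the part of its domain between $x$ and $y$. This is
always so when $y=x+1$.

\begin{lemma}\label{lem:anchor}
For every $m$ there are binary words $u_1,\ldots,u_m$, where $u_s$ has length
$s$ and contains a $0$, with the following property. Every binary word $v$ of
length at most $m$ has a set $A_v$ of $O(2^{\alpha(m)})$ positions such that, if
there is a contraction from $(v,A_v)$ to $u_s$, then $s=|v|$.
\end{lemma}
\begin{zproof}
We may assume that $m\ge16$. We first work over larger alphabets.

\smallskip\noindent\emph{Step 1: a tree.}
Let $f_0(\ell)=\ell+1$ and $f_{d+1}(\ell)=f_d^{(\ell)}(\ell+1)$. The integers
$\ell,\ldots,f_d(\ell)-1$ can be arranged in a tree of depth $d$ with root
$\ell$, in which each node $p$ has at most $p$ children, all greater than $p$.
Indeed, for depth $d+1$ we attach to the root $\ell$ such trees of depth $d$ on
$\ell$ consecutive intervals. We have $f_1(\ell)=2\ell+1$, hence $f_2\ge F_0$,
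and by induction $f_{d+2}\ge F_d$. Discarding nodes greater than $m$, we get
such a tree on $\{4,\ldots,m\}$ of depth at most $d=\alpha(m)+2$.

\smallskip\noindent\emph{Step 2: an infinite word.}
Let $Q_4$ be the set of multiples of $16$. For each node $\ell>4$, with parent
$p$, choose $0\le e_\ell<2^p$ so that the residue classes
\[
Q_\ell=\{x : x+e_\ell\equiv0 \bmod 2^p\}
\]
are disjoint from each other and from $Q_4$. To do so, treat the nodes in order
of non-decreasing $p$. The classes already chosen are unions of classes modulo
the current $2^p$, and have total density at most
$\frac1{16}+\sum_{p\ge4}p2^{-p}=\frac{11}{16}$, so a class is always free. Note
that $e_\ell>0$. For $x\ge1$ define
\[
w(x)=\begin{cases}
\# & \text{if } x\in Q_4,\\
1 & \text{if } x+e_\ell\equiv0\bmod 2^\ell \text{ for some node } \ell>4,\\
0 & \text{otherwise.}
\end{cases}
\]
By disjointness, for $\ell>4$ and $x\in Q_\ell$ we have $w(x)=1$ iff $2^\ell$
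divides $x+e_\ell$.

For a positive multiple $y$ of $2^\ell$ define $S_4(y)=\{y\}$ and, if $\ell$ has
parent $p$,
\[
S_\ell(y)=S_p(y-2^p)\cup\{y-e_\ell\}\cup S_p(y).
\]
This set contains $y$, is included in $[y]\cap(Q_4\cup\cdots\cup Q_\ell)$, and
has fewer than $2^{d+1}$ members. We claim:
\begin{quote}
$(\dagger)$\; If $g$ is a contraction from $(v,A)$ to a prefix of $w$,
$S_\ell(y)\subseteq A$, and $v$ agrees with $w$ on $S_\ell(y)$, then $2^\ell$
divides $g(y)$.
\end{quote}
This is clear for $\ell=4$. Otherwise, by induction, $g(y-2^p)$ and $g(y)$ are
distinct multiples of $2^p$. They differ by at most $2^p$, hence by exactly
$2^p$. So $g(y-e_\ell)=g(y)-e_\ell$. This position lies in $Q_\ell$ and carries
the letter $1$, and therefore $2^\ell$ divides $g(y)$.

\smallskip\noindent\emph{Step 3: fixing the first half.}
Let $v$ be a word over $\{0,1,\#\}$ with $16\le|v|\le m$, and let
$\lambda=\lfloor\log_2|v|\rfloor$. We find a set $A$ of $O(2^d)$ positions,
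containing $2^\lambda$, such that every contraction $g$ from $(v,A)$ to a prefix
of $w$ satisfies $g(2^\lambda)=2^\lambda$.

If $v$ agrees with $w$ on $[2^\lambda]\cap(Q_4\cup\cdots\cup Q_\lambda)$, take
$A=S_\lambda(2^\lambda)$ and apply $(\dagger)$. Otherwise let $\ell\le\lambda$
be least such that $v$ differs from $w$ on $[2^\lambda]\cap Q_\ell$, and let $x$
be the least position of this set at which they differ. We put $2^\lambda$ in
$A$, and add positions so that no contraction exists at all.

Case (i): $\ell=4$. Add all positions from $x-16$ to $x$. Either $x-16=0$ or
$v(x-16)=\#$, so $g(x-16)$ is a multiple of $16$. Then so is
$g(x)=g(x-16)+16$, and $w(g(x))=\#\ne v(x)$, a contradiction.

Case (ii): $\ell>4$. Let $x'=\max\{x-2^\ell,0\}$. Take the multiples of
$2^{\ell-1}$ from the last one that is at most $x'$ to the first one that is at
least $x$. There are at most four, and none exceeds $2^\lambda$. Add $x$, add
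$x'$ if it is positive, and add $S_{\ell-1}(y)$ for each positive $y$ among
these multiples. By the choice of $\ell$ and $(\dagger)$, $g$ sends each of the
multiples to a multiple of $2^{\ell-1}$. So throughout their range $g$ is a
translation by a multiple of $2^{\ell-1}$. If $x'=0$ then $g(x)=x$,
contradicting $v(x)\ne w(x)$. If $x'>0$ then $g(x')$ and $g(x)$ lie in $Q_\ell$
and differ by $2^\ell$, so $w$ has the same letter at both. This contradicts
$v(x')=w(x')=w(x)\ne v(x)$.

\smallskip\noindent\emph{Step 4: fixing the length.}
Let $U_s$ be the word of length $s$ over the nine letters $\{0,1,\#\}^2$ given
by $U_s(x)=(w(x),w(s+1-x))$. Let $v$ be a word over these letters with
$|v|\le m$. If $|v|<16$, let $A'_v$ consist of all its positions. Otherwise
apply Step~3 to the first components of $v$, and to its second components read
backwards, and let $A'_v$ be the union of the two sets of positions. In both
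cases a contraction $g$ from $(v,A'_v)$ to $U_s$ forces $s=|v|$. In the first
case $g$ is the identity. In the second, $x-g(x)$ equals $0$ at $x=2^\lambda$
and equals $|v|-s\ge0$ at $x=|v|+1-2^\lambda$. As
$|v|+1-2^\lambda\le2^\lambda$, monotonicity gives $s=|v|$.

\smallskip\noindent\emph{Step 5: binary coding.}
Code the nine letters by distinct words of length $11$ of the form
$110\varepsilon_10\varepsilon_20\varepsilon_30\varepsilon_40$. Call a binary
word \emph{well formed} if it is a sequence of codewords followed by fewer than
$11$ zeros. In such a word the factor $11$ occurs only at the start of a
codeword. Let $u_s$ be the code of $U_{\lfloor s/11\rfloor}$ followed by
$s\bmod11$ zeros.

Given a binary word $v$, write $v=v_1v_2$ with $v_1$ the longest prefix that is
a sequence of codewords, and let $v'$ be the word coded by $v_1$. Let $A_v$
consist of the codewords at the positions in $A'_{v'}$, the last codeword of
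$v_1$ if there is one, and the first $\min\{11,|v_2|\}$ positions of $v_2$. Let
$g$ be a contraction from $(v,A_v)$ to $u_s$. It maps each chosen codeword onto
an equal codeword of $u_s$, and so $g(|v_1|)$ is $0$ or the end of a codeword.

If $|v_2|\ge11$, then at least $11$ letters follow $g(|v_1|)$ in $u_s$. The first
$11$ of them form a codeword, and $v_2$ begins with it, contrary to the choice
of $v_1$. So $|v_2|<11$. Then exactly $|v_2|$ letters follow $g(|v_1|)$, so they
are the final zeros of $u_s$. It follows that $g$ induces a contraction from
$(v',A'_{v'})$ to $U_{\lfloor s/11\rfloor}$. By Step~4,
$\lfloor s/11\rfloor=|v'|$, and hence $s=|v|$.
\end{zproof}

\section{Rule Width in Equilibrium Logic}

We now transfer the two properties to programs. The first shows that narrow
rules cannot use minimality to reject sets of size $j_t$ while accepting sets of
size $k_t$. For later use we allow the elements of these sets to be pairs of
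atoms.

\begin{proposition}\label{prop:obstruction}
Let $j=j_t$, $k=k_t$ and $m=m_t$. Let $M_1,\ldots,M_m$ be disjoint sets of
atoms, all of size one or all of size two, and write $M_I=\bigcup_{i\in I}M_i$.
There is no program $\Pi$ such that
\begin{enumerate}
\item if $r\in\Pi$ and $P(r)\subseteq M_{[m]}$, then $P(r)$ meets fewer than
$2^t$ of the sets $M_i$;
\item for each $I$ with $|I|=j$, the set $M_I$ is a classical model of $\Pi$ but
not an answer set;
\item for each $I$ with $|I|=k$, the set $M_I$ is an answer set of $\Pi$.
\end{enumerate}
\end{proposition}
\begin{zproof}
Suppose there is. Number the atoms of each $M_i$, so that a subset of $M_i$ is
named by one of at most four letters. A subset of $M_I$ is then named by a word
of length $|I|$, with $I$ read in increasing order.

For each $I$ with $|I|=j$, choose $H_I\subsetneq M_I$ such that
$\pair{H_I}{M_I}$ breaks no rule, and colour $I$ by the word naming $H_I$. By
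the choice of $m$ there is a set $I^*$ of size $k$ whose $j$-element subsets all
have the same colour $u$. By Corollary~\ref{cor:extend}, $u$ has a $t$-extension
$v$ of length $k$. Let $H$ be the subset of $M_{I^*}$ named by $v$. Since $u$
names a proper subset and embeds in $v$, we have $H\ne M_{I^*}$.

As $M_{I^*}$ is an answer set, $\pair H{M_{I^*}}$ breaks some rule $r$. Then
$P(r)\subseteq M_{I^*}$, so $P(r)$ meets fewer than $2^t$ of the sets $M_i$.
Some embedding of $u$ in $v$ covers the corresponding positions. Its range gives
a set $I\subseteq I^*$ with $|I|=j$, $P(r)\subseteq M_I$ and $H\cap M_I=H_I$. By
Lemma~\ref{lem:restrict}, $\pair{H_I}{M_I}$ breaks $r$, a contradiction.
\end{zproof}

To use the second property, fix $m$ and the words of Lemma~\ref{lem:anchor}. A
subset $J$ of a set $I\subseteq[m]$ is named by the binary word that runs
through $I$ in increasing order and has $1$ at the members of $J$. For
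$I\ne\emptyset$, let $Y(I)\subsetneq I$ be the subset named by $u_{|I|}$. For
$J\subsetneq I$, named by $v$, let $A(J,I)$ consist of the members of $I$ at the
positions in $A_v$, together with one member of $I\minus J$. So
$|A(J,I)|=O(2^{\alpha(m)})$.

\begin{lemma}\label{lem:sets}
Let $J\subsetneq I\subseteq[m]$ and $A=A(J,I)$. If $A\subseteq I'\subseteq I$
and $Y(I')\cap A=J\cap A$, then $I'=I$.
\end{lemma}
\begin{zproof}
Sending the rank of an element in $I$ to its rank in $I'$ gives a contraction
from $(v,A_v)$ to $u_{|I'|}$. So $|I'|=|I|$ by Lemma~\ref{lem:anchor}.
\end{zproof}

\begin{proposition}[Optimal width]\label{prop:width}
Let $V$ be a set of $m$ atoms. Every collection $\mathcal F$ of subsets of $V$
is the collection of answer sets of a program over $V$ whose rules have width
$O(2^{\alpha(m)})$. For all sufficiently large $m$ there is an $\mathcal F$ for
which every program over $V$ with these answer sets has a rule of width
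$\Omega(2^{\alpha(m)})$.
\end{proposition}
\begin{zproof}
Identify $V$ with $[m]$. For each $I\in\mathcal F$ and $J\subsetneq I$ take the
rule
\begin{equation}\label{eq:narrow}
\bigwedge(A\cap J)\land\neg[V\minus I]\;\to\bigvee_{x\in A\minus J}(x\lor\neg x),
\qquad\text{where } A=A(J,I).
\end{equation}
If $\emptyset\notin\mathcal F$, add $\neg[V]\to\bot$; this settles the status of
the empty set and affects no other. A pair $\pair HT$ breaks (\ref{eq:narrow})
iff $A\subseteq T\subseteq I$ and $H\cap A=J\cap A$. Since
$A\not\subseteq J$, no pair $\pair TT$ does so. The pair $\pair JI$ does, so
every $I\in\mathcal F$ is an answer set. If $T\notin\mathcal F$ is non-empty,
then $\pair{Y(T)}T$ breaks no rule by Lemma~\ref{lem:sets}, so $T$ is not an
answer set.

For the lower bound let $t$ be greatest with $m_t\le m$. Then $m<m_{t+1}$, so
$2^t=\Omega(2^{\alpha(m)})$ by (\ref{eq:mt}). Let $\mathcal F$ consist of all
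sets whose size is not $j_t$, and suppose that a program with these answer sets
has only rules of width less than $2^t$. If some $\pair TT$ broke a rule $r$,
then so would $\pair{P(r)}{P(r)}$ by Lemma~\ref{lem:restrict}, although
$P(r)\in\mathcal F$. So every set is a classical model. This contradicts
Proposition~\ref{prop:obstruction}, applied to $m_t$ singletons.
\end{zproof}

\section{The Size of Uniform Interpolants}

Width alone does not give a lower bound for the forgetting of~\cite{EW08}. Its
answer sets form an antichain, and the construction used in~\cite{GPV10}
represents any antichain with rules of width zero, by making unwanted small sets
fail as classical models. Our example is designed to make that expensive too.

Let $N$ be large and let $t$ be greatest with $3^{m_t}\le N$. Write $j,k,m$ for
$j_t,k_t,m_t$, and let
\[
V=\{b_{i,z},\,c_{i,z} : i\in[m],\ z\in[N]\},\qquad n=|V|=2mN .
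\]
Then $N\le n\le N^2$ and $N<3^{m_{t+1}}$, so (\ref{eq:mt}) gives
\begin{equation}\label{eq:t}
2^t=\Omega(2^{\alpha(n)}).
\end{equation}

The atoms with first index $i$ form the \emph{block} $V_i$, and
$V_I=\bigcup_{i\in I}V_i$. Each block has two \emph{halves}, its $b$-atoms and
its $c$-atoms, and $W(x)$ is the half containing $x$. A \emph{selection} is a
subset of $V$ that meets each block either not at all or in a set
$\{b_{i,z},c_{i,z'}\}$. Its \emph{support} is the set of indices of the blocks
it meets, and it is an \emph{$s$-selection} if its support has $s$ members. It
is \emph{matched} if $z=z'$ in all these blocks, and \emph{unmatched} otherwise.
Put
\[
\mathcal S=\{\text{matched $k$-selections}\}\cup
\{\text{unmatched $j$-selections}\}.
\]
This is an antichain, because $j<k$ and a selection included in a matched one is
matched. Finally, a \emph{cell} is a set
\[
V_I\minus\bigl(\{b_{i,z'} : z'\ne z\}\cup\{c_{i,z}\}\bigr),
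\qquad |I|=j,\ i\in I,\ z\in[N].
\]
A $j$-selection is included in some cell iff it is unmatched.

Let $a$ be a new atom, and let $\Pi_N$ consist of the rules
\begin{align}
\neg[V\minus V_I]&\to a, \label{r:a}\\
\neg a\land\neg[V\minus V_I]\land\neg[V_i\minus\{b_{i,z},c_{i,z}\}]&\to x,
\label{r:k}\\
\neg[V\minus\Gamma]\land\neg[W(x)\minus\{x\}]&\to x. \label{r:j}
\end{align}
In (\ref{r:a}) we take all $I$ with $|I|=j$. In (\ref{r:k}) we take all $I$ with
$|I|=k$, $i\in I$, $z\in[N]$ and $x\in\{b_{i,z},c_{i,z}\}$. In (\ref{r:j}) we
take all cells $\Gamma$ and $x\in\Gamma$. This is a normal program with at most
$2^m(1+n+n^2/2)\le n^3$ rules.

\begin{lemma}\label{lem:source}
The answer sets of $\Pi_N$ are the matched $k$-selections and the sets
$X\cup\{a\}$ with $X$ an unmatched $j$-selection.
\end{lemma}
\begin{zproof}
Say that a rule \emph{applies} if its body is true in $T$. All bodies are
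negative, so $T$ is an answer set iff it is the set of heads of the rules that
apply. Let $T$ be an answer set and $X=T\cap V$. By (\ref{r:a}), $a\in T$ iff
$X$ meets at most $j$ blocks.

Case (i): $X$ meets more than $j$ blocks. Then only rules (\ref{r:k}) apply. So
$X\subseteq V_I$ for some $I$ of size $k$, and each non-empty $X\cap V_i$ is
included in some $\{b_{i,z},c_{i,z}\}$. The rules for both these atoms then
apply, so the inclusion is an equality. If $X$ missed a block $V_i$ with
$i\in I$, the rules for all its atoms would apply, which is absurd. So $X$ is a
matched $k$-selection. Conversely, for such a selection the rules that apply are
exactly those of form (\ref{r:k}) with $I$ its support and $x$ one of its
members.

Case (ii): $X$ meets at most $j$ blocks. Then no rule (\ref{r:k}) applies. So
$X$ is included in a cell $\Gamma\subseteq V_I$, and each member of $X$ is alone
in its half. The cell meets every half of $V_I$. If $X$ missed one of these
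halves, a rule (\ref{r:j}) with head in that half would apply. So $X$ is a
$j$-selection, and it is unmatched. Conversely, an unmatched $j$-selection $X$
lies in a cell, so each of its members is the head of a rule (\ref{r:j}) that
applies. If the rule for any $\Gamma$ and $x$ applies, then $X\subseteq\Gamma$,
so $X$ meets $W(x)$, and therefore $x\in X$.
\end{zproof}

Thus the representations of ${\bf forget}(\Pi_N,a)$ and the exact uniform
interpolants of $\Pi_N$ over $V$ are the same programs, namely those whose
collection of answer sets is $\mathcal S$. The lower bound needs less than this.

\begin{lemma}\label{lem:lower}
Let $\Pi'$ be a program over $V$. If every member of $\mathcal S$ is an answer
set of $\Pi'$, and no matched $j$-selection is, then $\Pi'$ has at least
$N^{2^t-1}$ rules.
\end{lemma}
\begin{zproof}
Choose $z_1,\ldots,z_m\in[N]$ independently and uniformly at random, and put
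$M_i=\{b_{i,z_i},c_{i,z_i}\}$. Call a rule $r\in\Pi'$ \emph{bad} if
$P(r)\subseteq M_{[m]}$ and $P(r)$ meets at least $2^t$ blocks, or if
$\pair{M_I}{M_I}$ breaks $r$ for some $I$ with $|I|=j$. In both cases
$P(r)\subseteq M_{[m]}$. We bound the probability that a given rule is bad.

Case (i): $P(r)$ meets at least $2^t$ blocks. Then $P(r)\subseteq M_{[m]}$
prescribes at least $2^t$ of the values $z_i$, so the probability is at most
$N^{-2^t}$.

Case (ii): $P(r)$ meets fewer than $2^t$ blocks. Suppose that $\pair{M_I}{M_I}$
breaks $r$, where $|I|=j$, so that $M_I$ is disjoint from $K^+\cup B^-$. Let
$i\in I$ be such that $P(r)$ misses $V_i$, and let $z\ne z_i$. Replacing
$c_{i,z_i}$ by $c_{i,z}$ in $M_I$ gives an unmatched $j$-selection that still
includes $P(r)$. It belongs to $\mathcal S$ and so is a classical model of $r$,
which forces $c_{i,z}\in K^+\cup B^-$. Hence $c_{i,z_i}$ is the only $c$-atom of
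$V_i$ outside $K^+\cup B^-$. Since $j\ge2^{t+1}$, this happens for at least
$2^t$ indices $i$. For a fixed set of $2^t$ indices it has probability at most
$N^{-2^t}$. So the probability that $r$ is bad is at most
$2^mN^{-2^t}\le N^{1-2^t}$.

If $\Pi'$ had fewer than $N^{2^t-1}$ rules, then for some choice of the $z_i$ no
rule would be bad. Each $M_I$ is a matched selection, so all three conditions of
Proposition~\ref{prop:obstruction} would hold.
\end{zproof}

\begin{lemma}\label{lem:upper}
There is a program over $V$ with $n^{O(2^{\alpha(n)})}$ rules whose collection
of answer sets is $\mathcal S$.
\end{lemma}
\begin{zproof}
Take the rules (\ref{r:j}), together with the following three groups.
\begin{enumerate}
\item[(a)] The constraint $\neg[V]\to\bot$; the constraints $x\land x'\to\bot$
for distinct $x,x'$ in the same half; and $x\land\neg[V_i\minus W(x)]\to\bot$
for $x\in V_i$.
\item[(b)] The rules $b_{i,z}\to c_{i,z}\lor\neg c_{i,z}$ and
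$c_{i,z}\to b_{i,z}\lor\neg b_{i,z}$.
\item[(c)] For $J\subsetneq I\subseteq[m]$ with $|I|=k$, for $A=A(J,I)$, and for
all choices of $z_i\in[N]$ $(i\in A)$, the rule
\[
\bigwedge_{i\in A\cap J}b_{i,z_i}\land\neg[V\minus V_I]\;\to
\bigvee_{i\in A\minus J}(b_{i,z_i}\lor\neg b_{i,z_i}).
\]
\end{enumerate}
The number of rules is $O(n^3)+3^mN^{O(2^{\alpha(m)})}$, which is as required.

By (a), every classical model is a non-empty selection. If $T$ is such a
selection, no pair $\pair HT$ breaks (a), and $\pair TT$ breaks neither (b) nor
(c). Suppose that the support of $T$ has fewer than $j$ members. Then $T$ lies
in a cell and misses one of its blocks, so $\pair TT$ breaks a rule (\ref{r:j}).
If $T$ is an unmatched $j$-selection, then the heads of the rules (\ref{r:j})
that apply are exactly its members, as in Lemma~\ref{lem:source}. So it is an
answer set. Any other selection $T$ lies in no cell, so that we may disregard
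(\ref{r:j}). Two cases remain.

Case (i): $T$ is unmatched. Obtain $H$ by removing from $T$ an atom $c_{i,z}$
with $b_{i,z}\notin T$. Then $\pair HT$ does not break (b). Nor does it break
(c), since $T\minus H$ contains no $b$-atom. So $T$ is not an answer set.

Case (ii): $T$ is matched, with support $I'$. The pairs $\pair HT$ that do not
break (b) are those with $H=T\cap V_{J'}$ for some $J'\subseteq I'$. Such a pair
breaks (c) iff there are $J\subsetneq I$ with $|I|=k$ such that, for
$A=A(J,I)$, we have $A\subseteq I'\subseteq I$ and $J'\cap A=J\cap A$. If
$|I'|=k$, this holds for every $J'\subsetneq I'$, so $T$ is an answer set. If
$|I'|\ne k$, it fails for $J'=Y(I')$ by Lemma~\ref{lem:sets}, so $T$ is not.
\end{zproof}

\begin{proposition}[Forgetting one atom]\label{prop:main}
For arbitrarily large $n$ there are a set $V$ of $n$ atoms and a coherent normal
program $\Pi$ over $V\cup\{a\}$, with at most $n^3$ rules, such that the
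following holds. A program over $V$ represents ${\bf forget}(\Pi,a)$ iff it is
an exact uniform interpolant of $\Pi$ over $V$, and the least number of rules in
such a program, with disjunction and negation allowed in heads, is
\[
n^{\Theta(2^{\alpha(n)})}.
\]
\end{proposition}
\begin{zproof}
Take $\Pi=\Pi_N$ and apply Lemmas~\ref{lem:source}, \ref{lem:lower}
and~\ref{lem:upper}. For the lower bound, note that $N^{2^t-1}\ge n^{2^t/4}$ and
use (\ref{eq:t}).
\end{zproof}

\subsection{Weakening the requirements}\label{sec:weak}

Neither uniformity nor full exactness is responsible for the bound. Recall
from~\cite{GPV10} that a $(\infest,\infest)$-interpolant for $\Pi$ and $\varphi$
is a theory $\Pi'$ in their common vocabulary with $\Pi\infest\Pi'$ and
$\Pi'\infest\varphi$. As observed there, these two conditions do not in general
let us infer $\Pi\infest\varphi$. Soundness is the requirement that this
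inference be safe for all queries over $V$. It is already costly for a single
query.

\begin{corollary}\label{cor:craig}
There is a formula $\varphi_N$ over $V$, of size $O(n^2)$, such that
$\Pi_N\infest\varphi_N$ and every coherent program over $V$ that is sound for
$\Pi_N$ and entails $\varphi_N$ has $n^{\Omega(2^{\alpha(n)})}$ rules.
\end{corollary}
\begin{zproof}
Let $\varphi_N$ be
\[
\bigwedge_{|I|=j}\neg\Bigl(\neg[V\minus V_I]\land
\bigwedge_{i\in I}\;\bigvee_{z\in[N]}(b_{i,z}\land c_{i,z})\Bigr).
\]
It is true in all members of $\mathcal S$ and false in all matched
$j$-selections. So Lemma~\ref{lem:lower} applies.
\end{zproof}

Soundness cannot be dropped. For any one $X\in\mathcal S$, the program
$\{\neg[V\minus X]\to x : x\in X\}$ has $X$ as its only answer set, and all
members of the antichain $\mathcal S$ are classical models of it. It therefore
satisfies (\ref{eq:gpv}), but only by having many consequences that $\Pi_N$
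lacks.

Nor can we drop the restriction to programs. Listing the possible supports gives
a formula $\psi$ of size $O(n^2)$ whose classical models are the members of
$\mathcal S$. These are then the answer sets of
$\psi\land\bigwedge_{x\in V}(x\lor\neg x)$. Together with Lemma~\ref{lem:lower},
this limits the normal form itself.

\begin{corollary}\label{cor:formulas}
There is no polynomial-size translation of propositional formulas into
non-nested programs that preserves answer sets and introduces no new atoms.
\end{corollary}

The same method applies to the familiar cardinality constraints. It shows that
the degree of the polynomial needed to express ``exactly $k$ of $n$ atoms''
without auxiliary atoms is unbounded as $k$ varies.

\begin{corollary}\label{cor:card}
Fix $t\ge1$. A program over $n$ atoms whose answer sets are exactly the sets of
size $k_t$ has $\Omega(n^{2^t})$ rules as $n\to\infty$.
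\end{corollary}
\begin{zproof}
Write $j,k,m$ for $j_t,k_t,m_t$, and choose an $m$-element set $M$ of atoms
uniformly at random. For a rule $r$ of width at least $2^t$, the probability
that $P(r)\subseteq M$ is at most $(m/n)^{2^t}$. Suppose next that $\pair XX$
breaks a rule $r$, where $|X|=j$. Then fewer than $k$ atoms lie outside
$K^+\cup B^-$, since otherwise $X$ could be enlarged to a set of size $k$ that
falsifies $r$. So each rule is falsified by at most $2^{k-1}$ sets of size $j$,
each included in $M$ with probability at most $(m/n)^{2^t}$. If there were fewer
than $2^{-k}(n/m)^{2^t}$ rules, some $M$ would avoid all these events, and its
singletons would contradict Proposition~\ref{prop:obstruction}.
\end{zproof}

\section{Literature and Related Work}

Interpolation for equilibrium logic was studied in~\cite{GPV10} and extended to
the first-order case in~\cite{GPV11}, where questions of complexity are
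expressly left open. The two forms of forgetting considered here are due to
Eiter and Wang~\cite{EW08} and to Wang, Wang and Zhang~\cite{WWZ13}. Both papers
analyse computational complexity. Size bounds drawn from such an analysis rest
on unproved assumptions, and they could not apply to our example, whose answer
sets are described by a small classical formula. A recent survey of
interpolation and forgetting is~\cite{JKK25}.

The closest unconditional results that we know concern translations into
programs. Cabalar, Pearce and Valverde~\cite{CPV05} ruled out a polynomial
translation into non-nested programs that preserves the vocabulary and
\emph{strong} equivalence. Such a translation must reproduce every
here-and-there model, whereas in Corollary~\ref{cor:formulas} the program may
choose its non-total models freely. Shen and Zhao~\cite{SZ14} showed that parity
requires exponentially many rules under ordinary equivalence, for
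\emph{non-disjunctive} programs with double negation. Their bound is much larger
than ours, but their proof passes through the completion of a non-disjunctive
program and does not cover the full normal form. In the opposite direction,
Lifschitz and Razborov~\cite{LR06} showed under a complexity assumption that
normal programs have no polynomial translation into classical formulas over the
same atoms.

Several ingredients of our proofs are borrowed. The rules (\ref{eq:narrow}) are
the countermodel rules of Cabalar and Ferraris~\cite{CF07} with most of their
positive conditions removed. Eliminating wide clauses by a random restriction is
standard in proof complexity, see eg~\cite{BP96}. Building an object that agrees
locally with accepted ones is the method of limits, used for depth-three
circuits by H{\aa}stad, Jukna and Pudl\'ak~\cite{HJP95}. Our use of Ramsey's
theorem to make choices depend only on order resembles that of Yao~\cite{Ya81}.
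Lemma~\ref{lem:regular} is an iterated, finite form of the usual argument for
uniform recurrence, in the spirit of Brown's lemma~\cite{Br71}, and the word $w$
of Lemma~\ref{lem:anchor} is built in the manner of a Toeplitz
sequence~\cite{JK69}. For $t=1$, our extensions correspond to the subsequence
covers of Charalampopoulos et al.~\cite{CPRRWZ25}. We have not found the case of
several simultaneous positions, or its connection with Ackermann's function, in
the literature.

\section{Conclusions}

We have shown that uniform interpolation by forgetting cannot be carried out in
polynomial size within the normal form of equilibrium logic, unless auxiliary
atoms are introduced. One forgotten atom and a normal program suffice, and no
complexity assumption is needed. The reason is that a rule of bounded width
cannot tell a long certificate of non-minimality from a suitable extension of
it.

The exponent $2^{\alpha(n)}$ grows extremely slowly, so the result concerns what
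is possible in principle and says nothing about programs of practical size. The
slow growth is not a defect of the analysis, since it is the true order both for
rule width and for our examples. We have not determined the worst-case cost of
forgetting over all programs. In view of Proposition~\ref{prop:width}, a
substantially larger unconditional bound would have to come from something other
than the width that a collection of answer sets requires.

\begin{thebibliography}{99}

\bibitem{BP96}
P.~Beame and T.~Pitassi.
Simplified and improved resolution lower bounds.
In \emph{Proc.\ FOCS 1996}, pages 274--282, 1996.

\bibitem{Br71}
T.~C. Brown.
An interesting combinatorial method in the theory of locally finite semigroups.
\emph{Pacific Journal of Mathematics}, 36:285--289, 1971.

\bibitem{CF07}
P.~Cabalar and P.~Ferraris.
Propositional theories are strongly equivalent to logic programs.
\emph{Theory and Practice of Logic Programming}, 7(6):745--759, 2007.

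\bibitem{CPV05}
P.~Cabalar, D.~Pearce, and A.~Valverde.
Reducing propositional theories in equilibrium logic to logic programs.
In \emph{Proc.\ EPIA 2005}, LNCS 3808, pages 4--17. Springer, 2005.

\bibitem{CPRRWZ25}
P.~Charalampopoulos, S.~P. Pissis, J.~Radoszewski, W.~Rytter, T.~Wale\'n, and
W.~Zuba.
Subsequence covers of words.
\emph{Theoretical Computer Science}, 1041:115216, 2025.

\bibitem{EW08}
T.~Eiter and K.~Wang.
Semantic forgetting in answer set programming.
\emph{Artificial Intelligence}, 172(14):1644--1672, 2008.

\bibitem{ER52}
P.~Erd\H{o}s and R.~Rado.
Combinatorial theorems on classifications of subsets of a given set.
\emph{Proceedings of the London Mathematical Society (3)}, 2:417--439, 1952.

\bibitem{GPV10}
D.~Gabbay, D.~Pearce, and A.~Valverde.
Interpolation in equilibrium logic and answer set programming: the propositional
case. arXiv:1012.3947, 2010.

\bibitem{GPV11}
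D.~Gabbay, D.~Pearce, and A.~Valverde.
Interpolable formulas in equilibrium logic and answer set programming.
\emph{Journal of Artificial Intelligence Research}, 42:917--943, 2011.

\bibitem{HJP95}
J.~H{\aa}stad, S.~Jukna, and P.~Pudl\'ak.
Top-down lower bounds for depth-three circuits.
\emph{Computational Complexity}, 5:99--112, 1995.

\bibitem{JK69}
K.~Jacobs and M.~Keane.
0-1-sequences of Toeplitz type.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete},
13:123--131, 1969.

\bibitem{JKK25}
J.~C. Jung, P.~Koopmann, and M.~Knorr.
Interpolation in knowledge representation. arXiv:2512.08833, 2025.

\bibitem{LR06}
V.~Lifschitz and A.~Razborov.
Why are there so many loop formulas?
\emph{ACM Transactions on Computational Logic}, 7(2):261--268, 2006.

\bibitem{Pe97}
D.~Pearce.
A new logical characterisation of stable models and answer sets.
In \emph{Proc.\ NMELP 1996}, LNAI 1216, pages 57--70. Springer, 1997.

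\bibitem{SZ14}
Y.~Shen and X.~Zhao.
Canonical logic programs are succinctly incomparable with propositional
formulas. In \emph{Proc.\ KR 2014}. Extended version arXiv:1412.0320.

\bibitem{WWZ13}
Y.~Wang, K.~Wang, and M.~Zhang.
Forgetting for answer set programs revisited.
In \emph{Proc.\ IJCAI 2013}, pages 1162--1168, 2013.

\bibitem{Ya81}
A.~C. Yao.
Should tables be sorted?
\emph{Journal of the ACM}, 28(3):615--628, 1981.

\end{thebibliography}

\end{document}
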